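\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}
\newtheorem{corollary}{Corollary}
\newcommand{\sep}{\mathit{sep}}
\newcommand{\Load}{\mathit{Load}}
\title{Hardness of approximating hypertree width parameters
for hypergraphs of bounded and unbounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Razgon has shown that generalized and fractional hypertree width can be approximated within
a constant ratio in time FPT in the width $k$ and the rank $r$, whereas an optimal treewidth
decomposition guarantees only ratio $r$. We prove that, unless P${}={}$NP, none of this gain is available in
polynomial time. For all fixed $r \geq 2$ and $\varepsilon \in (0,1)$, it is NP-hard to tell hypertree width $k$
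from fractional hypertree width greater than $(r-\varepsilon)k$, even for linear hypergraphs of rank at most $r$
given with an optimal treewidth decomposition. Ratio $r$ is also the exact threshold for the problem at the core
of the FPT algorithm, that of finding an $s,t$-separator of the smallest integral or fractional edge cover number.

For inputs of size $n$ and unbounded rank, assuming NP${}\not\subseteq{}$SUBEXP, every polynomial time
algorithm has ratio $\Omega(\log^2 n/\log\log n)$ for hypertree width and generalized hypertree width,
and ratio $\Omega(\log n/\log\log n)$ for fractional hypertree width. The same bounds hold for the integral and
the fractional separator problem respectively, where they are tight up to the factor $\log\log n$.

\emph{Keywords: hardness of approximation, hypertree width, bounded rank, separators.}
\end{abstract}

\section{Introduction}
Conjunctive queries and constraint satisfaction problems become tractable when their hypergraph has
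small hypertree width (\textsc{hw}), generalized hypertree width (\textsc{ghw}) or fractional hypertree width
(\textsc{fhw}) \cite{GLS,GroheMarx}. All three parameters are \textsc{np}-hard to compute \cite{GGMSS,GLPR},
so one has to settle for approximation, for restricted inputs, or for a runtime that grows quickly with the width.

For hypergraphs of rank at most $r$ there is an obvious approximation. Both \textsc{ghw} and \textsc{fhw}
lie between $(tw+1)/r$ and $tw+1$, where $tw$ is the treewidth, so an optimal treewidth decomposition
has ratio $r$. Razgon \cite{Razgon} removed the rank from the ratio. His algorithms return a decomposition of
\textsc{ghw} (respectively \textsc{fhw}) at most $4k+1$, or report that the width exceeds $k$, and they are
fixed-parameter tractable (\textsc{fpt}) in $k$ and $r$. Their engine is an \textsc{fpt} test for an $s,t$-separator
of integral or fractional edge cover number at most $k$. This problem has an obvious ratio $r$ approximation as well,
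namely a separator of the smallest size.

Later work has strengthened the algorithmic side. There is an \textsc{fpt} approximation of \textsc{ghw} for
hypergraphs with bounded intersections \cite{LR}, and there are exact \textsc{fpt} algorithms when both the
rank and the degree are parameters \cite{LRU}. Kenig \cite{Kenig} reduced the parameter dependence of Razgon's
algorithm for \textsc{fhw} to $2^{O((kr)^2 \log (kr+2))}$. Korchemna et al.\ \cite{KLSSX} gave algorithms whose
runtime is polynomial regardless of $k$ and $r$. On inputs of size $n$, their ratios are $O(\log n)$ and
$O(\log^2 n)$ for the fractional and the integral separator problem, $O(\log n \log k)$ for \textsc{fhw}, and
$O(\log^2 n \log k)$ for \textsc{ghw} and \textsc{hw}.

The strongest lower bounds on polynomial time approximation that we know of are inherited from other problems.
Set Cover gives $\Omega(\log n)$ for \textsc{ghw} and \textsc{hw} \cite{GGMSS,DS}. Treewidth rules out constant
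ratios for all three parameters, by a recent theorem of Bonnet \cite{Bonnet}. Hardness inherited from treewidth
cannot exceed $O(\sqrt{\log n})$ \cite{FHL}, and it does not apply to the separator problems, whose cardinality
version is solvable in polynomial time. These two problems are known to be \textsc{np}-hard already for graphs
\cite{SamerSzeider,Kenig}.

We ask how much of the improvement achieved in \cite{Razgon} survives when $k$ is no longer a parameter,
and we prove the following. A hypergraph is \emph{linear} if any two of its hyperedges share at most one vertex.
\begin{enumerate}
\item For all fixed $r \geq 2$ and $\varepsilon \in (0,1)$, both separator problems are \textsc{np}-hard to approximate
within $r-\varepsilon$ on linear hypergraphs of rank $r$ (Corollary \ref{septhreshold}). Thus the obvious
approximation is optimal unless P${}={}$NP.
\item For the same $r$ and $\varepsilon$, it is \textsc{np}-hard to tell whether a linear hypergraph of rank at most $r$ and
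treewidth exactly $rk-1$ has \textsc{hw} equal to $k$ or \textsc{fhw} greater than $(r-\varepsilon)k$
(Theorem \ref{mainbounded}).
\item Assume that NP${}\not\subseteq{}$SUBEXP, as implied by the Exponential Time Hypothesis. Then, for unbounded rank, every
polynomial time algorithm has ratio $\Omega(\log^2 n/\log\log n)$ for \textsc{hw}, \textsc{ghw} and the integral separator
problem, and ratio $\Omega(\log n/\log\log n)$ for \textsc{fhw} and the fractional separator problem
(Theorem \ref{mainunbounded}). So, under this assumption, hypertree width is strictly harder to approximate than Set Cover,
and the separator algorithms of \cite{KLSSX} are optimal up to a factor $O(\log\log n)$.
\end{enumerate}

The second result owes nothing to the hardness of treewidth. On our instances an optimal treewidth decomposition
can be computed in polynomial time, not only for the whole hypergraph, but for every induced sub-hypergraph of
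treewidth at least $\varepsilon k$. The factor $r$ is lost entirely in passing from the size of a bag to its edge cover number.

The proofs have three ingredients. The first one reverses the framework of \cite{Razgon}, which reduces widths to separators.
We reduce separators to widths, multiplying the optimum by a known number exactly. The construction is modelled on the
line graph of a complete graph, whose treewidth was determined by Harvey and Wood \cite{HarveyWood}.

The second ingredient is a gap theorem for edge-coloured graphs with $m$ colours in which all minimal $s,t$-cuts have $m$ edges.
It is \textsc{np}-hard to tell whether some minimal cut uses all the colours or every minimal cut uses a tiny fraction of them.
We start from a set system of the kind introduced by Lund and Yannakakis \cite{LY} and compose it with itself.
The idea of such a composition is due to Halperin and Krauthgamer \cite{HK}, who applied it to Group Steiner Tree.
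Recursive constructions on series-parallel graphs have also been used for min-max cut problems \cite{KZ}.

The third ingredient stacks $r$ levels of such graphs so that each hyperedge of the stack has one vertex on every level.
A cut that uses all the colours lets a hyperedge cover $r$ vertices of a separator, and a cut with few colours makes
each level pay separately. The difficulty is that a hyperedge also connects the vertices it covers, so the stacking must not
create paths around the intended separator. The closest earlier construction we know of is the logarithmic integrality gap in
\cite{KLSSX}, which concerns one linear program. For unbounded rank we choose the number of levels as
Grandoni, Laekhanukit and Li \cite{GLL} do for the construction of \cite{HK}.

Section 2 fixes the notation and states the two hardness theorems that we use. Section 3 deals with bounded rank
and Section 4 with unbounded rank. Section 5 poses open questions.

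\section{Preliminaries}
Our notation mostly follows \cite{Razgon}. Hyperedges are non-empty, and every vertex belongs to a hyperedge.
The \emph{size} of a hypergraph $H$ is $n=|V(H)|+|E(H)|$, and its \emph{rank} is the maximum cardinality of a hyperedge.
Two vertices are \emph{adjacent} if some hyperedge contains both. Paths and connected components refer to this adjacency.
For $X \subseteq V(H)$, the induced sub-hypergraph $H[X]$ has as hyperedges the non-empty sets $e \cap X$ with $e \in E(H)$,
and $H \setminus X$ stands for $H[V(H) \setminus X]$. Logarithms are binary.

A \emph{fractional edge cover} of $X$ gives non-negative weights to the hyperedges so that, for each $v \in X$,
the hyperedges containing $v$ have total weight at least $1$. The smallest total weight of such a cover is $\rho^*(X)$.
With weights restricted to $0$ and $1$ we obtain the \emph{edge cover number} $\rho(X)$. We write $\rho(H)$ for $\rho(V(H))$.
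If the rank is at most $r$ then
\begin{equation} \label{sandwich}
|X|/r \leq \rho^*(X) \leq \rho(X) \leq |X|.
\end{equation}
If no two vertices of $X$ are adjacent then $\rho^*(X)=|X|$.

A \emph{tree decomposition} $(T,{\bf B})$ of $H$ consists of a tree $T$ and a \emph{bag} ${\bf B}(x) \subseteq V(H)$ for
each node $x$. Every hyperedge must lie in a bag, and the nodes whose bags contain any given vertex must form a subtree.
We use two standard consequences. A set of pairwise adjacent vertices lies in a bag, and the nodes whose bags meet a
given path of $H$ form a subtree. Minimizing, over all tree decompositions, the largest value of $|X|-1$, $\rho(X)$ or
$\rho^*(X)$ on a bag $X$ defines $tw(H)$, $ghw(H)$ and $fhw(H)$ respectively. A decomposition attaining $tw(H)$ is an
\emph{optimal treewidth decomposition}.

The hypertree width $hw(H)$ is defined like $ghw(H)$ with one more condition \cite{GLS}. The tree is rooted, and if a hyperedge
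is used to cover ${\bf B}(x)$, then each of its vertices that occurs in a bag below $x$ must belong to ${\bf B}(x)$.
We only need that $ghw(H) \leq hw(H)$, and that $hw(H) \leq k$ whenever every bag of some tree decomposition is
\emph{equal} to a union of at most $k$ hyperedges.

A \emph{separator instance} is a connected hypergraph $H$ with two distinct non-adjacent vertices $s$ and $t$.
An \emph{$s,t$-separator} is a subset of $V(H) \setminus \{s,t\}$ that meets every path from $s$ to $t$.
We denote by $\kappa(H)$, $\sep(H)$ and $\sep^*(H)$ the minimum of $|X|$, $\rho(X)$ and $\rho^*(X)$ over all
$s,t$-separators $X$. These numbers lie between $1$ and $|V(H)|$. The first one can be found by a maximum flow
computation, and for rank at most $r$ we have
\begin{equation} \label{sepsandwich}
\kappa(H)/r \leq \sep^*(H) \leq \sep(H) \leq \kappa(H).
\end{equation}

An algorithm \emph{approximates} a parameter within ratio $\alpha$ if, given an input and a number $k$, it
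distinguishes the case where the parameter is at most $k$ from the case where it exceeds $\alpha k$.
This covers algorithms that return a decomposition of width at most $\alpha k$ or a correct `NO', as in \cite{Razgon}.
It also covers algorithms that return an $\alpha$-approximate decomposition or separator together with the edge covers.
When $\alpha$ depends on $n$, the guarantee is required only for all sufficiently large $n$.

Throughout, $\varphi$ is a 3-\textsc{cnf} formula and $\nu \geq 2$ is its length.
We let $\mathrm{SUBEXP}=\bigcap_{\delta>0} \mathrm{DTIME}(2^{n^{\delta}})$ and
$\mathrm{QP}=\bigcup_{c>0} \mathrm{DTIME}(2^{\log^c n})$.
The first result we rely on is the hardness of Label Cover, which follows from the \textsc{pcp} theorem
and parallel repetition.

\begin{theorem}[\cite{ALMSS,AS,Raz}] \label{labelcover}
For every $\delta>0$ there are a finite set $\Sigma$ and a polynomial time algorithm that transforms $\varphi$ into a
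bipartite multigraph without isolated vertices, with parts $V_1,V_2$ and edge set $F \neq \emptyset$, and maps
$\pi_e:\Sigma \rightarrow \Sigma$ for $e \in F$, so that the following holds. Say that a labelling
$\sigma:V_1 \cup V_2 \rightarrow \Sigma$ satisfies an edge $e=vw$ with $v \in V_1$, $w \in V_2$ if $\pi_e(\sigma(v))=\sigma(w)$.
If $\varphi$ is satisfiable then some labelling satisfies all the edges. Otherwise, every labelling satisfies at most
$\delta|F|$ edges.
\end{theorem}

The second result, needed only in Section 4, is the hardness of Set Cover. Its gap is usually expressed through the
number of elements, which in the cited reductions is polynomially related to $\nu$.

\begin{theorem}[\cite{RazSafra,DS}] \label{setcover}
There are a constant $c_0>0$ and a polynomial time algorithm that transforms $\varphi$ into a hypergraph $J$ and an
integer $h \geq 1$ such that $\rho(J) \leq h$ if $\varphi$ is satisfiable and $\rho(J) \geq c_0 h \log \nu$ otherwise.
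\end{theorem}

\section{Hardness for hypergraphs of bounded rank}
We proceed in four steps. Subsection \ref{secframework} gives a general reduction from separators to widths,
which makes no assumption on the rank. Subsection \ref{secsep} constructs hard separator instances from a theorem about
coloured cuts, and Subsection \ref{seccolours} proves that theorem. Subsection \ref{secmain} puts the parts together.

\subsection{The framework} \label{secframework}
Fix a separator instance $H$ with $n_0$ vertices and an integer $\ell \geq 1$. Let $q=2\ell+1$ and $\theta=\ell(\ell+2)$.
We place a copy of $H$ between every two of $q$ cliques. Some bag of every tree decomposition will then have to
cut $\theta$ of the copies.

\begin{definition}
The \emph{gadget} $G$ is obtained from $H \setminus \{s,t\}$ by adding two disjoint sets $A$ and $A'$ of $2n_0$ new vertices each,
called \emph{ports}. Every port of $A$ is joined by a hyperedge of size $2$ to every neighbour of $s$ in $H$,
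and every port of $A'$ is joined in the same way to every neighbour of $t$.

The hypergraph $K=K_{\ell}(H)$ consists of disjoint copies $G_{ij}$ of $G$ for $1 \leq i<j \leq q$, with port sets
$A_{ij}$ and $A'_{ij}$, and of the following additional hyperedges: for each $i$, all the two-element subsets of
\[ \Pi_i=\bigcup_{j>i} A_{ij} \cup \bigcup_{j<i} A'_{ji}. \]
\end{definition}

A gadget has fewer than $5n_0$ vertices, and $K$ can be built in time polynomial in $\ell$ and the size of $H$.
All the hyperedges that contain a port have size $2$. Hence the rank of $K$ is at most that of $H$, and $K$ is linear if $H$ is.

A \emph{barrier} of $G$ is a set of vertices, ports allowed, that meets every path of $G$ from $A$ to $A'$.
Every $s,t$-separator of $H$ is a barrier, since a minimal path from $A$ to $A'$ becomes a path of $H$ when its ends are
replaced by $s$ and $t$. Conversely, a barrier that misses a port of $A$ and a port of $A'$ contains an $s,t$-separator of $H$,
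since these two ports can replace the ends of any path from $s$ to $t$.
Barriers of an induced sub-hypergraph of $G$ are defined in the same way, with respect to the remaining ports.

\begin{definition}
A \emph{layout} is a tree $T$ with nodes $x_1, \dots, x_q$, not necessarily distinct. For a node $x$ of $T$,
$\Load(x)$ is the set of pairs $ij$, $i<j$, such that $x$ lies on the path of $T$ from $x_i$ to $x_j$.
\end{definition}

The next lemma is the count behind the treewidth of the line graph of a complete graph \cite{HarveyWood}.

\begin{lemma} \label{load}
Every layout has a node $x$ with $|\Load(x)| \geq \theta$. If $T$ is the path $x_1, \dots, x_q$ then
$|\Load(x)| \leq \theta$ for all $x$.
\end{lemma}

{\bf Proof.}
Root $T$ anywhere and let $x$ be a deepest node whose subtree contains $x_i$ for at least $\ell+1$ indices $i$.
Group the indices by the component of $T \setminus x$ containing $x_i$, an index with $x_i=x$ being a group of its own.
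Every group has at most $\ell$ members, and each pair of indices from different groups is in $\Load(x)$.
By convexity, the number of pairs inside the groups is largest for group sizes $\ell,\ell,1$. Therefore
$|\Load(x)| \geq \ell(2\ell+1)-\ell(\ell-1)=\theta$.
For the path, $|\Load(x_i)|=i(q+1-i)-1 \leq (\ell+1)^2-1=\theta$.
$\blacksquare$

\begin{lemma} \label{layouts}
Let $\emptyset \neq V' \subseteq V(K)$, $K'=K[V']$, and $G'_{ij}=G_{ij}[V' \cap V(G_{ij})]$.
\begin{enumerate}
\item For every tree decomposition $(T,{\bf B})$ of $K'$ there is a layout on $T$ such that ${\bf B}(x)$ contains
a barrier of $G'_{ij}$ whenever $ij \in \Load(x)$.
\item From a layout $T$ and barriers $X_{ij}$ of all the $G'_{ij}$, one can construct in polynomial time a tree decomposition of $K'$
in which each bag either equals $\bigcup_{ij \in \Load(x)} X_{ij}$ for a node $x$ of $T$ or has at most $10 \ell n_0$ vertices.
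If each $X_{ij}$ is a union of hyperedges of $G'_{ij}$ then each bag is a union of hyperedges of $K'$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
The vertices of $\Pi_i \cap V'$ are pairwise adjacent, so we can choose $x_i$ with $\Pi_i \cap V' \subseteq {\bf B}(x_i)$.
Consider a path of $G'_{ij}$ from $A_{ij}$ to $A'_{ij}$. The nodes whose bags meet it form a subtree containing $x_i$ and $x_j$.
This subtree contains every $x$ with $ij \in \Load(x)$, which proves the first statement.

For the second statement, let $L_{ij}$ be the union of the components of $G'_{ij} \setminus X_{ij}$ that meet $A_{ij}$,
and let $R_{ij}$ be the union of the other components. As $X_{ij}$ is a barrier, $L_{ij}$ does not meet $A'_{ij}$.
Give each node $x$ of $T$ the bag $\bigcup_{ij \in \Load(x)} X_{ij}$. For each $i$, attach to $x_i$ a new leaf $y_i$ with
\[ {\bf B}(y_i)=\bigcup_{j>i} (L_{ij} \cup X_{ij}) \cup \bigcup_{j<i} (X_{ji} \cup R_{ji}). \]
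This bag lies within $2\ell$ gadgets, so it has at most $10 \ell n_0$ vertices.
Each hyperedge of $G'_{ij}$ lies in $L_{ij} \cup X_{ij}$ or in $X_{ij} \cup R_{ij}$, and
$\Pi_i \cap V' \subseteq {\bf B}(y_i)$. Hence every hyperedge of $K'$ lies in a bag.
A vertex of $L_{ij}$ occurs only at $y_i$, a vertex of $R_{ij}$ only at $y_j$, and a vertex of $X_{ij}$ exactly on the path
from $y_i$ to $y_j$. So we have a tree decomposition.
Finally, every vertex of $L_{ij}$ belongs to a hyperedge contained in $L_{ij} \cup X_{ij}$, and likewise for $R_{ij}$.
This gives the last assertion.
$\blacksquare$

\begin{theorem} \label{framework}
Suppose that $\ell \cdot \sep^*(H) \geq 10 n_0$.
\begin{enumerate}
\item $tw(K)+1=\theta \cdot \kappa(H)$, $fhw(K)=\theta \cdot \sep^*(H)$, and $ghw(K)=hw(K)=\theta \cdot \sep(H)$.
\item For every fixed $\ell$ there is a polynomial time algorithm that, given $H$ and a non-empty $V' \subseteq V(K)$,
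returns a tree decomposition of $K[V']$ with bags of size at most $\max\{tw(K[V'])+1,\ 10 \ell n_0\}$.
\end{enumerate}
\end{theorem}

{\bf Proof.}
We begin with the lower bounds in the first statement. By Lemmas \ref{load} and \ref{layouts}, every tree decomposition of $K$
has a bag $S$ containing barriers of $\theta$ different gadgets. In each of these gadgets choose a set $S_{ij} \subseteq S$
that is either a copy of an $s,t$-separator of $H$ (first kind) or one of $A_{ij}$, $A'_{ij}$ (second kind).
The chosen sets are disjoint and each has at least $\kappa(H)$ vertices, so $|S| \geq \theta \kappa(H)$.

Let $Q$ be the union of the sets of the second kind and let $g$ be their number. Consider a fractional edge cover of $S$.
A hyperedge that meets a set $S_{ij}$ of the first kind belongs to $G_{ij}$, so it meets no other chosen set.
Its intersection with $S_{ij}$ is contained in a copy of a hyperedge of $H$. Hence the hyperedges meeting $S_{ij}$ have total
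weight at least $\sep^*(H)$. The hyperedges meeting $Q$ have size $2$, so their total weight is at least
$|Q|/2=g n_0 \geq g \cdot \sep^*(H)$. Summing up gives $\rho^*(S) \geq \theta \cdot \sep^*(H)$.
The same argument for integral covers gives $\rho(S) \geq \theta \cdot \sep(H)$.

For the upper bounds, note that $10 \ell n_0 \leq \theta \cdot \sep^*(H)$ by assumption.
Apply the second statement of Lemma \ref{layouts} to the path layout, each $X_{ij}$ being a copy of one
$s,t$-separator $X$. Every bag is then a union of at most $\theta$ copies of $X$ or has at most $\theta \cdot \sep^*(H)$ vertices.
Choosing $X$ to minimize $|X|$ or $\rho^*(X)$ gives the bounds on $tw(K)$ and $fhw(K)$.
For $hw(K)$, take $\sep(H)$ hyperedges covering an $s,t$-separator and let $X$ be their union without $s$ and $t$.
Then $X$ is an $s,t$-separator and a union of at most $\sep(H)$ hyperedges of $G$. Consequently every bag is a union of hyperedges.
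At most $\theta \cdot \sep(H)$ of them are needed, since for the small bags one hyperedge per vertex suffices.
Thus $ghw(K) \leq hw(K) \leq \theta \cdot \sep(H)$.

For the second statement, compute a smallest barrier $X_{ij}$ of each $G'_{ij}$ by maximum flow. Define the cost of a layout as
$\max_x \sum_{ij \in \Load(x)} |X_{ij}|$. By the first statement of Lemma \ref{layouts}, some layout has cost at most $tw(K[V'])+1$.
Deleting a leaf or suppressing a node of degree $2$ does not increase the cost, provided that the node is none of $x_1, \dots, x_q$.
So a cheapest layout can be found by trying all the layouts with at most $2q$ nodes. Apply the second statement of
Lemma \ref{layouts} to it.
$\blacksquare$

\subsection{Hardness of separator computation} \label{secsep}
It is convenient to design the hard instances in terms of edge cuts and to pass to hypergraphs at the end.

A \emph{network} $D$ is a connected undirected multigraph without loops, with two distinct terminals $s$ and $t$.
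To keep networks apart from hypergraphs, we call their vertices \emph{junctions} and their edges \emph{links}.
A \emph{cut} is a set of links that meets every path from $s$ to $t$. Minimal cuts are minimal under inclusion.

\begin{definition}
A \emph{coloured network} is a network $D$ with a map $\chi:E(D) \rightarrow U$ such that every minimal cut has exactly
$m=|U|$ links. The elements of $U$ are the \emph{colours}. A \emph{rainbow cut} is a minimal cut with one link of each colour.
\end{definition}

The following theorem is proved in the next subsection.

\begin{theorem} \label{colours}
For every $\eta \in (0,1)$ there are an integer $\gamma \geq 1$ and a polynomial time algorithm that transforms $\varphi$ into a
coloured network $D$ with $m$ colours and $\gamma m$ links, for some $m$, so that the following holds.
If $\varphi$ is satisfiable then $D$ has a rainbow cut. Otherwise, every minimal cut of $D$ uses at most $\eta m$ colours.
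\end{theorem}

For networks $D$ and $D'$, let $D \circ D'$ be obtained from $D$ by replacing each link $a$ with a new copy of $D'$, whose terminals
are identified with the two ends of $a$ in an arbitrary order. The terminals of $D \circ D'$ are those of $D$, and its links are the
pairs $(a,a') \in E(D) \times E(D')$. For a set $X$ of such pairs, let $X_a=\{a' \mid (a,a') \in X\}$.

\begin{lemma} \label{subst}
Let $Y$ be a minimal cut of $D$ and, for each $a \in Y$, let $Y'_a$ be a minimal cut of $D'$. Then
$\bigcup_{a \in Y} \{a\} \times Y'_a$ is a cut of $D \circ D'$. Every cut of $D \circ D'$ contains a cut of this form.
In particular, every minimal cut has this form.
\end{lemma}

{\bf Proof.}
A copy of $D'$ meets the rest of $D \circ D'$ only in its terminals. Hence $X$ is a cut of $D \circ D'$ if and only if the links $a$
for which $X_a$ is a cut of $D'$ form a cut of $D$. All the statements follow, because every cut contains a minimal one.
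$\blacksquare$

We now stack copies of a coloured network. The sets called chains below will give rise to the hyperedges.

\begin{definition} \label{towerdef}
Let $D$ be a coloured network. For $j \geq 1$ we define a network $N_j$ and a family of sets of its links, called \emph{chains}.
Each chain of $N_j$ has a \emph{type}, which is a word in $U^{j-1}$.
\begin{itemize}
\item $N_1$ is a single link between $s$ and $t$. This link forms the only chain, and its type is the empty word.
\item $N_{j+1}$ is $D \circ N_j$ together with a \emph{new} link $b_w$ between $s$ and $t$ for each $w \in U^j$.
For each link $a$ of $D$ and each chain $P$ of $N_j$, of type $w$ say, the set
$(\{a\} \times P) \cup \{b_{\chi(a)w}\}$ is a chain of $N_{j+1}$ of type $\chi(a)w$.
\end{itemize}
\end{definition}

Give the link of $N_1$ \emph{level} $1$ and the new links of $N_{j+1}$ level $j+1$, and let copies of a link keep its level.
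Every chain of $N_j$ then has exactly one link of each level $1, \dots, j$. Since $m \leq |E(D)|$, induction shows that
$N_j$ has $|E(D)|^{j-1}$ chains and at most $j|E(D)|^{j-1}$ links.

A \emph{bipartition} of a network is a map $\tau$ from the junctions to $\{0,1\}$ with $\tau(s)=0$ and $\tau(t)=1$.
A link is an \emph{$i$-link} if both its ends have value $i$, and it is \emph{crossing} if the values differ.
A bipartition of $N_j$ is \emph{clean} if no chain contains both a $0$-link and a $1$-link. This is the property that will
keep the hyperedges from bypassing a separator. A set of links is \emph{scattered} if no chain contains two of them.

\begin{lemma} \label{toweryes}
$N_j$ has a clean bipartition with exactly $jm^{j-1}$ crossing links. If $D$ has a rainbow cut, the bipartition can be chosen so that
the set of crossing links is the union of $m^{j-1}$ chains, one of each type.
\end{lemma}

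{\bf Proof.}
Fix a minimal cut $Y$ of $D$, a rainbow one if there is any. Let $\tau$ be the bipartition of $D$ that is $0$ exactly on the junctions
reachable from $s$ without using $Y$. Its crossing links form a cut contained in $Y$, so they are exactly the links of $Y$.

We construct the required bipartitions $\tau_j$ by induction, the case $j=1$ being trivial. On the junctions of $D$, let $\tau_{j+1}$
agree with $\tau$. On the copy of $N_j$ replacing a link $a \in Y$, use whichever of $\tau_j$ and $1-\tau_j$ agrees with $\tau$ on the
ends of $a$. On the copy replacing a link $a \notin Y$, use the common value of the ends of $a$ throughout.

A chain of $N_{j+1}$ consists of a new link, which is crossing, and a chain of a single copy of $N_j$. Hence $\tau_{j+1}$ is clean.
The crossing links are the $m^j$ new links and the pairs $(a,a')$ with $a \in Y$ and $a'$ crossing for $\tau_j$.
Their number is $m^j+m \cdot jm^{j-1}=(j+1)m^j$.

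Suppose that $Y$ is rainbow, and let $P_w$, $w \in U^{j-1}$, be the chains given by the induction hypothesis.
As $a$ ranges over $Y$ and $w$ over $U^{j-1}$, the word $\chi(a)w$ takes each value in $U^j$ once. So the chains
$(\{a\} \times P_w) \cup \{b_{\chi(a)w}\}$ include one of each type, and their union is the set of crossing links.
$\blacksquare$

\begin{lemma} \label{towerno}
Every cut of $N_j$ has at least $jm^{j-1}$ links. If every minimal cut of $D$ uses at most $\eta m$ colours, then every cut of $N_j$
contains a scattered set of at least $(1-\eta)jm^{j-1}$ links.
\end{lemma}

{\bf Proof.}
Both statements are trivial for $j=1$. Let $X$ be a cut of $N_{j+1}$. It contains all the new links and a cut of $D \circ N_j$.
By Lemma \ref{subst}, there is a minimal cut $Y$ of $D$ such that $X_a$ is a cut of $N_j$ for each of the $m$ links $a \in Y$.
By induction, $|X| \geq m^j+m \cdot jm^{j-1}=(j+1)m^j$.

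For the second statement, let $I_a \subseteq X_a$, $a \in Y$, be scattered sets given by the induction hypothesis, and put
\[ I=\bigcup_{a \in Y} (\{a\} \times I_a) \ \cup \ \{b_{uw} \mid u \in U \setminus \chi(Y),\ w \in U^{j-1}\}. \]
Then $I \subseteq X$ and
$|I| \geq m(1-\eta)jm^{j-1}+(1-\eta)m^j=(1-\eta)(j+1)m^j$.
Consider a chain $(\{a\} \times P) \cup \{b_{\chi(a)w}\}$. If $a \in Y$, its new link is not in $I$, and $P$ has at most one link of $I_a$.
If $a \notin Y$, only its new link can be in $I$. So $I$ is scattered.
$\blacksquare$

Next we turn $N_r$ into a hypergraph. The construction has some freedom, which will be used in one way here and in another way in Section 4.

\begin{definition} \label{liftdef}
Let $Z$ be a non-empty finite set and, for each chain $P$ of $N_r$, let $\mathcal{E}_P$ be a family of non-empty subsets of $P \times Z$.
The corresponding \emph{lift} of $N_r$ is the following hypergraph $H$.

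Its vertices are the pairs in $E(N_r) \times Z$ and the elements of disjoint sets $W_x$, one for each junction $x$.
Here $W_s=\{s\}$, $W_t=\{t\}$, and $|W_x|=\deg(x) \cdot |Z|$ for every other junction, where $\deg(x)$ is the number of links at $x$.

Its hyperedges are the members of all the families $\mathcal{E}_P$ and the \emph{connectors} $\{v,(a,z)\}$, where $a$ is a link,
$z \in Z$, and $v \in W_x$ for an end $x$ of $a$.
\end{definition}

A lift is a separator instance with at most $3|E(N_r)| \cdot |Z|$ vertices.

\begin{lemma} \label{lift}
Let $H$ be a lift of $N_r$.
\begin{enumerate}
\item If $X$ is the set of crossing links of a clean bipartition, then $X \times Z$ is an $s,t$-separator of $H$.
\item For every $s,t$-separator $S$ of $H$ there are disjoint sets of links $X_1,X_2$ and a set $W \subseteq \bigcup_x W_x$ such that
\begin{enumerate}
\item $X_1 \cup X_2$ is a cut of $N_r$;
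\item $W \cup (X_2 \times Z) \subseteq S$ and $|W| \geq |X_1| \cdot |Z|$;
\item no vertex of $W$ is adjacent to another vertex of $W \cup (X_2 \times Z)$.
\end{enumerate}
\end{enumerate}
\end{lemma}

{\bf Proof.}
Let $\tau$ be the clean bipartition. Give the vertices of $W_x$ the value $\tau(x)$, and give $(a,z)$ the value $i$ if $a$ is an $i$-link.
Every vertex outside $X \times Z$ now has a value. No connector contains both values. Neither does a member of
$\mathcal{E}_P$, because $\tau$ is clean. As $s$ and $t$ have different values, the first statement follows.

For the second statement, call a junction $x$ \emph{full} if $W_x \subseteq S$. The terminals are not full.
Let $W$ be the union of the sets $W_x$ over the full junctions, let $X_1$ be the set of links with a full end, and let $X_2$ be the set of
links $a \notin X_1$ with $\{a\} \times Z \subseteq S$. Suppose that a path of $N_r$ from $s$ to $t$ avoids $X_1 \cup X_2$.
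Then each of its junctions and links is represented in $H$ by a vertex outside $S$, and connectors join these vertices into a path from
$s$ to $t$. This is impossible, so (a) holds. Property (b) follows from the sizes of the sets $W_x$. Property (c) holds because a hyperedge
meeting $W$ is a connector whose other vertex lies in $X_1 \times Z$.
$\blacksquare$

\begin{theorem} \label{mainsep}
Let $\eta \in (0,1)$ be fixed and let $\gamma$ be as in Theorem \ref{colours}. Given $\varphi$ and an integer $r \geq 2$, one can construct
in time $\nu^{O(r)}$ a linear separator instance $H$ of rank $r$ and an integer $k_0$ such that the following holds.
\begin{enumerate}
\item $\kappa(H)=rk_0$ and $|V(H)| \leq 3r\gamma^{r-1}k_0$.
\item If $\varphi$ is satisfiable then $\sep(H)=\sep^*(H)=k_0$.
\item Otherwise, $\sep^*(H) \geq (1-\eta)rk_0$.
\end{enumerate}
\end{theorem}

{\bf Proof.}
Build $N_r$ from the network $D$ of Theorem \ref{colours}. Let $p$ be the smallest prime that is at least $r$ and at least the number of chains.
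Let $Z$ be the field of integers modulo $p$, and give the chains $P$ pairwise distinct \emph{slopes} $c_P \in Z$.
For a chain $P=\{a_1, \dots, a_r\}$, where $a_i$ has level $i$, let $\mathcal{E}_P$ consist of the sets
\[ e(P,z)=\{(a_i,\ z+i \cdot c_P) \mid 1 \leq i \leq r\}, \qquad z \in Z. \]
These $p$ sets partition $P \times Z$. Let $H$ be the resulting lift and let $k_0=pm^{r-1}$.
The network $N_r$ has at most $r(\gamma m)^{r-1}$ links, which gives the bounds on the runtime and on $|V(H)|$.

Suppose that $e(P,z)$ and $e(P',z')$ share two vertices. Their links have different levels, so $z+i c_P=z'+i c_{P'}$ for two values of $i$
that are distinct modulo $p$. It follows that $c_P=c_{P'}$, hence $P=P'$ and $z=z'$. Also, a connector is contained in no other hyperedge.
So $H$ is linear.

By Lemmas \ref{toweryes} and \ref{lift}, $H$ has an $s,t$-separator of size $rm^{r-1}p=rk_0$. If $\varphi$ is satisfiable, this separator
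can be taken to be a union of $m^{r-1}$ sets $P \times Z$, and so $\sep(H) \leq k_0$.

Now let $S$ be any $s,t$-separator and take $X_1,X_2,W$ from Lemma \ref{lift}. By Lemma \ref{towerno},
$|S| \geq (|X_1|+|X_2|)p \geq rk_0$. This completes the proof of the first statement and, by (\ref{sepsandwich}), of the second one.
If $\varphi$ is unsatisfiable, Lemma \ref{towerno} gives a scattered set $I \subseteq X_1 \cup X_2$ of at least $(1-\eta)rm^{r-1}$ links.
The subset $W \cup ((I \cap X_2) \times Z)$ of $S$ has at least $|I|p$ vertices. No two of them are adjacent. Indeed, for vertices of $W$ this is
property (c), and every hyperedge has at most one vertex in $I \times Z$. Therefore $\rho^*(S) \geq |I|p \geq (1-\eta)rk_0$.
$\blacksquare$

\begin{corollary} \label{septhreshold}
Let $r \geq 2$ and $\varepsilon \in (0,1)$ be fixed. On hypergraphs of rank at most $r$, both $\sep$ and $\sep^*$ can be approximated
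within $r$ in polynomial time. Approximating either of them within $r-\varepsilon$ is \textsc{np}-hard, even on linear hypergraphs.
\end{corollary}

{\bf Proof.}
The first statement follows from (\ref{sepsandwich}). For the second, apply Theorem \ref{mainsep} with $\eta=\varepsilon/(2r)$.
$\blacksquare$

\subsection{Proof of Theorem \ref{colours}} \label{seccolours}
We first obtain a network in which, for an unsatisfiable formula, a few minimal cuts always miss a small fraction of the colours.
Composing this network with itself then makes a single minimal cut miss almost all of them. In this subsection, a list of cuts may contain repetitions.

\begin{lemma} \label{base}
Let $C \geq 1$ be a fixed integer and let $\beta=4^{-C}/2$. There are an integer $\gamma_0 \geq 1$ and a polynomial time algorithm that transforms
$\varphi$ into a coloured network $D$ with colour set $U$ and $\gamma_0|U|$ links so that the following holds.
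If $\varphi$ is satisfiable then $D$ has a rainbow cut. Otherwise, for every list of at most $C$ minimal cuts, at least $\beta|U|$ colours
occur in none of them.
\end{lemma}

{\bf Proof.}
Apply Theorem \ref{labelcover} with $\delta=1/(2C^2)$. The colours are the pairs $(e,y)$ with $e \in F$ and $y:\Sigma \rightarrow \{0,1\}$.
For $v \in V_1$, $w \in V_2$ and $\lambda \in \Sigma$, let
\begin{align*}
U(v,\lambda)&=\{(e,y) \mid e \text{ is incident with } v,\ y(\pi_e(\lambda))=0\},\\
U(w,\lambda)&=\{(e,y) \mid e \text{ is incident with } w,\ y(\lambda)=1\}.
\end{align*}
For every $v \in V_1 \cup V_2$, the set $U(v,\lambda)$ has $\deg(v)2^{|\Sigma|-1}$ elements, regardless of $\lambda$.

Take internally disjoint paths from $s$ to $t$, one for each $v \in V_1 \cup V_2$. The path of $v$ has one link for each $\lambda \in \Sigma$.
Replace this link by a bundle of parallel links, one of each colour in $U(v,\lambda)$. This is the network $D$.
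A minimal cut consists of one whole bundle from each path, so the minimal cuts correspond to the labellings. Each of them has
$\sum_v \deg(v)2^{|\Sigma|-1}=|F|2^{|\Sigma|}=|U|$ links. Thus $D$ is a coloured network, and we can take $\gamma_0=|\Sigma|$.

If $\sigma$ satisfies $e=vw$, then each colour $(e,y)$ belongs to exactly one of $U(v,\sigma(v))$ and $U(w,\sigma(w))$.
So a labelling that satisfies all the edges gives a rainbow cut.

Suppose that $\varphi$ is unsatisfiable, and let $\sigma_1, \dots, \sigma_c$ be labellings with $c \leq C$.
For each pair $i,j$, the labelling that agrees with $\sigma_i$ on $V_1$ and with $\sigma_j$ on $V_2$ satisfies at most $\delta|F|$ edges.
Hence, for at least $|F|/2$ edges $e=vw$, the sets $\{\pi_e(\sigma_i(v)) \mid i \leq c\}$ and $\{\sigma_j(w) \mid j \leq c\}$ are disjoint.
For such an edge, at least a fraction $4^{-C}$ of the maps $y$ are equal to $1$ on the first set and to $0$ on the second.
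The corresponding colours $(e,y)$ occur in none of the $c$ cuts.
$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{colours}.}
Let $C=\lceil 2/\eta \rceil$ and take $D$, $U$ and $\beta$ from Lemma \ref{base}. Let $D_0$ be a single link with a single colour, and let
$D_{d+1}=D \circ D_d$. The colour of a link $(a,a')$ is the pair formed by the colours of $a$ and $a'$.
By Lemma \ref{subst} and induction, $D_d$ is a coloured network with colour set $U^d$ and $\gamma_0^d|U|^d$ links.
If $Y$ and $Y'$ are rainbow cuts of $D$ and $D_d$, then $Y \times Y'$ is a cut of $D_{d+1}$ with one link of each colour.
Having the size of a minimal cut, it is minimal. So every $D_d$ has a rainbow cut when $\varphi$ is satisfiable.

\begin{claim}
Suppose that $\varphi$ is unsatisfiable. For all $d \geq 0$ and $c \geq 1$, the fraction of the colours of $D_d$ that occur in a list of $c$
minimal cuts is at most $c/C+(1-\beta)^d$.
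\end{claim}

{\bf Proof.}
We use induction on $d$. The bound is at least $1$ if $d=0$ or $c>C$. So let $c \leq C$ and let $X^1, \dots, X^c$ be minimal cuts of $D_{d+1}$.
By Lemma \ref{subst}, $X^i=\bigcup_{a \in Y^i} \{a\} \times X^i_a$, where $Y^i$ is a minimal cut of $D$ and the sets $X^i_a$, $a \in Y^i$, are
minimal cuts of $D_d$.

For $u \in U$, let $c_u$ be the number of pairs $(i,a)$ with $a \in Y^i$ and $\chi(a)=u$. Each $Y^i$ has $|U|$ links, so $\sum_u c_u=c|U|$.
By Lemma \ref{base}, $c_u>0$ for at most $(1-\beta)|U|$ colours $u$. A colour $(u,u')$ occurs in $X^1 \cup \dots \cup X^c$ exactly when $u'$
occurs in one of the $c_u$ cuts $X^i_a$ with $a \in Y^i$ and $\chi(a)=u$. By the induction hypothesis, the fraction of the colours that occur is at most
\[ \frac{1}{|U|} \sum_{u:\, c_u>0} \left( \frac{c_u}{C}+(1-\beta)^d \right) \leq \frac{c}{C}+(1-\beta)^{d+1}. \]
$\square$

Choose $d \geq 1$ with $(1-\beta)^d \leq \eta/2$. It depends only on $\eta$, so $D_d$ can be built in polynomial time.
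By the claim with $c=1$, this network has the required properties, with $\gamma=\gamma_0^d$.
$\blacksquare$

\subsection{Hardness of width computation} \label{secmain}

\begin{theorem} \label{mainbounded}
Let $r \geq 2$ and $\varepsilon \in (0,1)$ be fixed. There is a polynomial time algorithm that transforms $\varphi$ into a linear hypergraph $K$ of
rank at most $r$ and an integer $k$ such that the following holds.
\begin{enumerate}
\item If $\varphi$ is satisfiable then $fhw(K)=ghw(K)=hw(K)=k$.
\item Otherwise, $hw(K) \geq ghw(K) \geq fhw(K)>(r-\varepsilon)k$.
\item In both cases $tw(K)+1=rk$. Moreover, for every $V' \subseteq V(K)$ with $tw(K[V'])+1 \geq \varepsilon k$, an optimal treewidth decomposition
of $K[V']$ can be computed from $\varphi$ and $V'$ in polynomial time.
\end{enumerate}
\end{theorem}

{\bf Proof.}
Take $H$ and $k_0$ from Theorem \ref{mainsep} with $\eta=\varepsilon/(2r)$, and let $n_0=|V(H)|$.
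Put $\ell=\lceil 30r\gamma^{r-1}/\varepsilon \rceil$, a number that depends only on $r$ and $\varepsilon$. Then $10n_0 \leq \varepsilon \ell k_0$.
Since $\sep^*(H) \geq \kappa(H)/r=k_0$, Theorem \ref{framework} applies to $K=K_{\ell}(H)$. Let $k=\theta k_0$.
The first statement of that theorem gives all the claimed values and bounds. Its second statement gives the decompositions,
because $10 \ell n_0 \leq \varepsilon \ell^2 k_0 \leq \varepsilon k$.
$\blacksquare$

\begin{corollary}
Let $r \geq 2$ and $\varepsilon \in (0,1)$ be fixed, and let the input be a hypergraph of rank at most $r$ together with an optimal treewidth decomposition.
Then \textsc{ghw} and \textsc{fhw} can be approximated within $r$ in polynomial time. Unless P${}={}$NP, none of \textsc{hw}, \textsc{ghw} and
\textsc{fhw} can be approximated within $r-\varepsilon$ in polynomial time.
\end{corollary}

{\bf Proof.}
By (\ref{sandwich}), testing whether $tw+1 \leq rk$ achieves ratio $r$. The lower bound is Theorem \ref{mainbounded} with $V'=V(K)$.
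$\blacksquare$

\section{Hardness for hypergraphs of unbounded rank}
Theorem \ref{mainsep} allows $r$ to grow with the formula, and this already gives our bound for the fractional problems.
For the integral problems we gain a second logarithm by using a different lift, in which each link of $N_r$ carries an instance of Set Cover.

\begin{theorem} \label{integralsep}
Let $c_0$ be as in Theorem \ref{setcover}. Given $\varphi$ and an integer $r \geq 2$, one can construct in time $\nu^{O(r)}$ a separator instance $H$
and an integer $k_0$ such that $\sep(H) \leq k_0$ if $\varphi$ is satisfiable and $\sep(H) \geq \frac{1}{2} c_0 r^2 k_0 \log \nu$ otherwise.
\end{theorem}

{\bf Proof.}
Repeat clauses of $\varphi$ until its length reaches $\nu^r$, and apply Theorem \ref{setcover} to the padded formula.
In time $\nu^{O(r)}$ we obtain $J$ and $h$ such that $\rho(J) \leq h$ if $\varphi$ is satisfiable and $\rho(J) \geq c_0 h r \log \nu$ otherwise.
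Apply Theorem \ref{colours} with $\eta=1/2$ to the original formula and build $N_r$. Let $H$ be the lift with
\[ Z=V(J), \qquad \mathcal{E}_P=\{P \times e \mid e \in E(J)\}, \]
and let $k_0=m^{r-1}h$.

If $\varphi$ is satisfiable then, by Lemmas \ref{toweryes} and \ref{lift}, some $s,t$-separator is a union of $m^{r-1}$ sets $P \times Z$.
Each of them is covered by $\rho(J) \leq h$ hyperedges.

Suppose that $\varphi$ is unsatisfiable, and let $S$ be an $s,t$-separator. Take $X_1,X_2,W$ from Lemma \ref{lift} and a scattered set
$I \subseteq X_1 \cup X_2$ of at least $rm^{r-1}/2$ links from Lemma \ref{towerno}. Consider the following subsets of $S$: the singletons
$\{v\}$ for $v \in W$, and the sets $\{a\} \times Z$ for $a \in I \cap X_2$. No hyperedge meets two of them.
The intersection of any hyperedge with $\{a\} \times Z$ is contained in $\{a\} \times e$ for some $e \in E(J)$, so covering
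$\{a\} \times Z$ takes at least $\rho(J)$ hyperedges. Since $|W| \geq |X_1| \cdot |Z| \geq |X_1| \rho(J)$, we get
\[ \rho(S) \geq |W|+|I \cap X_2| \rho(J) \geq |I| \rho(J) \geq \tfrac{1}{2} r m^{r-1} \cdot c_0 h r \log \nu, \]
as required.
$\blacksquare$

\begin{theorem} \label{mainunbounded}
Let $n$ denote the size of the input hypergraph.
\begin{enumerate}
\item If $\mathrm{NP} \not\subseteq \mathrm{SUBEXP}$, there is a constant $c>0$ such that no polynomial time algorithm approximates
$hw$, $ghw$ or $\sep$ within $c \log^2 n/\log\log n$, and none approximates $fhw$ or $\sep^*$ within $c \log n/\log\log n$.
\item If $\mathrm{NP} \not\subseteq \mathrm{QP}$, the same holds with the ratios $\log^{2-\varepsilon} n$ and $\log^{1-\varepsilon} n$ respectively,
for every fixed $\varepsilon \in (0,1)$.
\end{enumerate}
The bounds for $fhw$ and $\sep^*$ hold even on linear hypergraphs.
\end{theorem}

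{\bf Proof.}
Let $\varphi$ and $r \geq 2$ be given. Theorem \ref{mainsep} with $\eta=1/2$ yields a linear instance of $\sep^*$ with a gap of
$g^*=r/2$ between the satisfiable and the unsatisfiable case. Theorem \ref{integralsep} yields an instance of $\sep$ with a gap of
$g=\frac{1}{2} c_0 r^2 \log \nu$. Apply Theorem \ref{framework} to each of these instances with $\ell=10n_0$, which is allowed because $\sep^* \geq 1$.
We obtain a linear instance of $fhw$ with gap $g^*$ and an instance of $ghw$ and $hw$ with gap $g$.

There is an absolute constant $b \geq 1$ such that all these instances have size between $r$ and $M=\nu^{br}$, and they are built in time polynomial in $M$.
So a polynomial time algorithm whose ratio on them is smaller than the gap decides the satisfiability of $\varphi$ in time $2^{O(r \log \nu)}$.
The ratios in the statement are increasing for large $n$, and $r$ will tend to infinity with $\nu$. Hence it suffices to bound them at $n=M$,
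where $\log M=br \log \nu$.

If $\mathrm{NP} \not\subseteq \mathrm{SUBEXP}$, there is $\delta>0$ such that 3-\textsc{sat} cannot be solved in time $O(2^{\nu^{\delta}})$.
Take $r=\lceil \nu^{\delta/2} \rceil$, so that $2^{O(r \log \nu)}=O(2^{\nu^{\delta}})$. We have
$\log\log M \geq \log r \geq \frac{\delta}{2} \log \nu$, and therefore
\[ \frac{\log M}{\log\log M} \leq \frac{2br}{\delta}, \qquad \frac{\log^2 M}{\log\log M} \leq \frac{2b^2r^2 \log \nu}{\delta}. \]
Any positive $c<\min\{\delta/(4b),\ c_0\delta/(4b^2)\}$ makes the two ratios smaller than $g^*$ and $g$ respectively.
This proves the first statement.

For the second statement take $r=\lceil (\log \nu)^{2/\varepsilon} \rceil$. The runtime $2^{O(r \log \nu)}$ is now quasi-polynomial.
Since $\log^{\varepsilon} M \geq r^{\varepsilon} \geq \log^2 \nu$, we have $\log^{1-\varepsilon} M \leq br/\log \nu$ and
$\log^{2-\varepsilon} M \leq b^2r^2$. For large $\nu$ these numbers are smaller than $g^*$ and $g$ respectively.
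$\blacksquare$

\section{Conclusion}
Unless P${}={}$NP, the rank-independent ratio of \cite{Razgon} requires a runtime that is superpolynomial in $k$, even if an optimal
treewidth decomposition is supplied for free. In polynomial time, the best ratio in that setting is exactly $r$, both for \textsc{ghw}
and \textsc{fhw} and for the separator problems. Our results leave two kinds of gaps.

The first concerns unbounded rank. For separators, Theorem \ref{mainunbounded} and the algorithms of \cite{KLSSX} differ by a factor of $\log\log n$.
The factor arises because each level of our construction multiplies the size by a polynomial in $\nu$ and adds only a constant to the gap.
For the widths there is a further factor of $\log k$, which \cite{KLSSX} lose in passing from $s,t$-separators to balanced separators.

\begin{question}
Can $\sep^*$ be approximated within $O(\log n/\log\log n)$ in polynomial or quasi-polynomial time?
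Can \textsc{ghw} be approximated within $O(\log^2 n)$ in polynomial time?
\end{question}

The second gap concerns the dependence on $k$ when the rank is fixed. In Theorem \ref{mainbounded}, $k$ is bounded by a polynomial in $\nu$ whose degree
grows with $r$ and $1/\varepsilon$. Under the Exponential Time Hypothesis, the theorem therefore excludes time $2^{k^{\delta}} n^{O(1)}$ only for
a small $\delta>0$ depending on $r$ and $\varepsilon$. The algorithm of \cite{Kenig} achieves ratio $4$ for \textsc{fhw} in time $2^{O(k^2 \log k)} n^{O(1)}$.

\begin{question}
Is there a constant $c$ such that, for every fixed $r$, $\sep^*$ can be approximated within $c$ on hypergraphs of rank at most $r$
in time $2^{o(k)} n^{O(1)}$? Is the same possible for \textsc{fhw} when an optimal treewidth decomposition is given?
\end{question}

\end{document}
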